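\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\avg}{avg}

\title{On the Optimal Recovery of Gaussian Random Fields from Discrete Data:
Samples, Sensors and Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The law of a random field often has to be learned from $M$ realizations, each of
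which is measured only $m$ times. We determine how accurately this can be done for
centered Gaussian fields in $H^s([0,1]^d)$, $s>d/2$. The error is the Wasserstein
distance, i.e.\ the mean square distance between the true field and the field
generated by the learned Karhunen-Lo\`eve expansion. With $\sigma=s/d$, the minimax
squared error is of order $M^{-1}+m^{-2\sigma}(m/M)^{\beta}$. A fixed mesh gives
$\beta=0$. Freely placed point sensors, adaptive or not, give
$\beta=\min\{2\sigma/3,1/2\}$, and so do nonadaptive linear measurements. Adaptive
linear measurements give $\beta=2\sigma/3$, which for smooth fields and bounded $m$
reduces the number of realizations needed for accuracy $\varepsilon$ from
$\varepsilon^{-4}$ to $\varepsilon^{-2}$. If only the total number of measurements is
counted, the $\varepsilon$-complexity is $\varepsilon^{-2\max\{1,d/s\}}$. All bounds
are sharp up to constants, apart from logarithmic factors at three values of $s$. No
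spectral gap and no decay of correlations is assumed.
\end{abstract}

\begin{center}
MSC codes: 41A25, 60G15, 62C20, 65C05, 65Y20
\end{center}

\section{Introduction}\label{sec:intro}
Simulations with uncertain coefficients, such as those of flow in porous media, need
realizations of a random field. These are commonly generated from a truncated
Karhunen-Lo\`eve (KL) expansion with a postulated covariance. If the covariance has to
be inferred from data instead, two resources are limited: the number $M$ of
realizations that can be observed, and the number $m$ of measurements that can be
taken of each.

Griebel, Li and Rieger \cite{GLR} study this problem for data on a fixed finite
element mesh. They combine the tapering estimator of \cite{CZZ} with spectral
truncation, and they give sufficient conditions on mesh size, sample size and rank for
a prescribed $L^2$ error of the covariance kernel. Their bounds involve the spectral
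gaps and require off-diagonal decay, and the $\varepsilon$-complexity is not worked out.
Here we ask what any method can achieve, and how the data should be collected. We keep
only their second-moment smoothness condition.

\begin{assumption}\label{ass}
Let $\dom=[0,1]^d$, $s>d/2$ and $\sigma:=s/d$. The field $\kappa$ is centered Gaussian
and $\E\norm{\kappa}_{H^s(\dom)}^2\le1$.
\end{assumption}

Let $\G$ be the set of covariance operators on $L^2(\dom)$ of such fields. Since the
estimate is meant to generate realizations, we measure its error by the Wasserstein
distance
\[
W(R,R'):=\inf\big(\E\norm{\kappa-\kappa'}_{L^2(\dom)}^2\big)^{1/2}.
\]
The infimum is over all couplings of centered Gaussian fields with covariances $R$ and
$R'$. This distance controls the error in the mean of every Lipschitz functional of the
field. It also controls the kernel and the KL eigenvalues, see Section~\ref{sec:kl}.

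Next we specify the admissible methods. Let $\kappa_1,\kappa_2,\dots$ be independent
copies of $\kappa$. A \emph{question} consists of an index $i$ and a continuous linear
functional on $H^s(\dom)$, and its answer is the value of the functional at $\kappa_i$.
An algorithm asks questions and returns a covariance operator $\widehat R$. It is
\emph{nonadaptive} (non) if its questions depend only on an independent random seed. It
is \emph{adaptive} (ad) if they may also depend measurably on all earlier answers; it
may then return to earlier realizations. We distinguish point evaluations (pt) from
general functionals (lin). A \emph{fixed design} (fix) applies the same deterministic
functionals to every realization, which is the situation of \cite{GLR}. For each class
of algorithms put
\[
\Err(M,m):=\inf\ \sup_{R\in\G}\ \E\,W(R,\widehat R)^2 ,
\]
where the infimum is over those that use at most $M$ realizations and ask at most $m$
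questions about each.

Our main result, Theorem~\ref{thm:main}, is that for $m\ge m_0(d,s)$
\begin{equation}\label{eq:main}
\Err(M,m)\asymp\frac1M+m^{-2\sigma}\Big(\frac mM\Big)^{\beta},\qquad
\beta=\begin{cases}
0&\text{for }\Err_{\rm fix},\\
\min\{\frac{2\sigma}3,\frac12\}&\text{for }\Err_{\rm pt}^{\rm non},\
\Err_{\rm pt}^{\rm ad},\ \Err_{\rm lin}^{\rm non},\\
\frac{2\sigma}3&\text{for }\Err_{\rm lin}^{\rm ad},
\end{cases}
\end{equation}
with a logarithmic gap at $\sigma=3/4$ in the second line and at $\sigma=3/2$ in the
third. Thus the discretization error of a fixed mesh can be overcome by moving the
sensors. With a bounded number of point sensors, however, the root mean square error is
never of smaller order than $M^{-1/4}$, however smooth the field and however the points
are chosen. Neither adaptivity nor general functionals remove this barrier on their own,
but together they do. Theorem~\ref{thm:total} gives the $\varepsilon$-complexity when
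only the total number of measurements matters.

For fully observed fields, operator norm bounds are given in \cite{KL,ACSW} and
Wasserstein bounds in \cite{Minh}. In functional data analysis, the advantage of varying
the design between curves is known for the mean \cite{CY}, and sharp rates for kernels
and eigenfunctions under noisy sampling are given in \cite{BH,YY}. Multilevel
covariance estimators of near-optimal cost exist for pseudodifferential or data-sparse
covariances \cite{HHKS,Dolz}. These works use linear norms of the covariance.
Positivity of multilevel estimators is addressed in \cite{MAPM}. For $n\times n$
matrices, the sample size $n^3/m^2$ appears in \cite{AKS} for random projections and
the operator norm, and \cite{ELMM} studies the tradeoff between samples and entries for
Toeplitz matrices. The closest analogue of our adaptivity gap is in quantum state
tomography, where adaptivity improves the infidelity quadratically \cite{Mahler,CHLLS}.
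We are not aware of earlier matching bounds for the Wasserstein error of a discretely
observed Gaussian field. Techniques taken from other work are credited where they are
used.

Section~\ref{sec:prelim} fixes notation and recalls the results we cite.
Section~\ref{sec:kl} relates the Wasserstein error to the KL expansion and proves a
perturbation lemma. In Section~\ref{sec:approx} we construct three estimators. In
Section~\ref{sec:error} we prove the lower bounds and collect the optimal rates. We
discuss them in Section~\ref{sec:disc} and conclude in Section~\ref{sec:concl}.

\subsection{Notation and basic facts}\label{sec:prelim}
Constants in $\lesssim$ and $\asymp$, and constants $c,C>0$, depend only on $d$ and $s$.
We write $\norm\cdot$ for the $L^2(\dom)$ norm and for the operator norm, $|\cdot|$ for
the Euclidean norm, and $\norm\cdot_2$, $\norm\cdot_1$ for the Hilbert-Schmidt and trace
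norms of operators. Further, $(f\otimes g)h:=(g,h)f$, $\sym A:=(A+A^*)/2$, $A_+$ is the
positive part of a self-adjoint $A$, and $\preceq$ is the order of quadratic forms. We
use the following known facts.
\begin{enumerate}
\item[(F1)] For positive trace class $R,R'$ we have
$\norm{R^{1/2}-R'^{1/2}}_2^2\le\norm{R-R'}_1$ \cite{PS}. For Hilbert-Schmidt $F,F'$ we
have $\norm{(FF^*)^{1/2}-(F'F'^*)^{1/2}}_2^2\le2\norm{F-F'}_2^2$ \cite{AY}.
\item[(F2)] Jointly Gaussian centered vectors $f,g$ in Hilbert spaces satisfy
$\E\norm f^2\norm g^2\le3\,\E\norm f^2\,\E\norm g^2$. If $Y$ is a $\nu\times q$ standard
Gaussian matrix and $\nu>q+1$, then $\E(Y^TY)^2=\nu(\nu+q+1)I$ and
$\E(Y^TY)^{-1}=I/(\nu-q-1)$, and each diagonal entry of $(Y^TY)^{-1}$ has the law of
$1/\chi^2_{\nu-q+1}$ \cite{Muir}.
\item[(F3)] Independent centered variables with subexponential norms at most $K_i$
satisfy $\prob(|\sum X_i|>t)\le2\exp(-c\min\{t^2/\sum K_i^2,\,t/\max K_i\})$. The unit
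sphere of $\R^n$ has a $\frac14$-net of at most $9^n$ points. A $1$-Lipschitz function
of a uniform point on this sphere exceeds its mean by $t$ with probability at most
$2e^{-cnt^2}$. A $k\times k$ standard Gaussian matrix has expected norm at most
$2\sqrt k$. See \cite{Ver}.
\item[(F4)] There is $c_0>0$ such that every $\R^{2k}$ has a $k$-dimensional subspace on
which $\sum_j|u_j|\ge c_0\sqrt{2k}\,|u|$ \cite{Kashin}.
\end{enumerate}

\section{Karhunen-Lo\`eve expansion and Wasserstein error}\label{sec:kl}
A coupling of two fields defines Hilbert-Schmidt operators $F,F'$ from $L^2(\Omega)$ to
$L^2(\dom)$ with $FF^*=R$ and $F'F'^*=R'$. Conversely, two such factors give a coupling
when they are applied to the same Gaussian sequence. Hence $W(R,R')$ is the infimum of
$\norm{F-F'}_2$ over all such factors, and (F1) yields
\begin{equation}\label{eq:W}
\tfrac12\norm{R^{1/2}-R'^{1/2}}_2^2\le W(R,R')^2\le\norm{R-R'}_1 .
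\end{equation}
The identity $R-R'=(F-F')F^*+F'(F-F')^*$ shows that the $L^2(\dom\times\dom)$ distance
of the kernels is at most $(\sqrt{\tr R}+\sqrt{\tr R'})\,W(R,R')$.

\subsection{$L$-term truncation}
Let $\lambda_j$ and $\widehat\lambda_j$ be the ordered eigenvalues of $R\in\G$ and of
$\widehat R$. Mirsky's inequality \cite{Bhatia} for the singular values of the factors
gives $\sum_j(\lambda_j^{1/2}-\widehat\lambda_j^{1/2})^2\le W(R,\widehat R)^2$. If
$\widehat R_L$ keeps the first $L$ terms of the KL expansion of $\widehat R$, then
\[
W(R,\widehat R_L)\le W(R,\widehat R)+\Big(\sum_{j>L}\widehat\lambda_j\Big)^{1/2}
\le2W(R,\widehat R)+CL^{-\sigma},
\]
where we used \eqref{eq:interp} below. So the rank $L\asymp\varepsilon^{-1/\sigma}$ is
sufficient for accuracy $\varepsilon$, regardless of spectral gaps. From now on we do
not truncate.

\subsection{Perturbation of the covariance operator}
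The upper bound in \eqref{eq:W} loses a square root. The next lemma identifies
perturbations for which this loss does not occur.

\begin{lemma}\label{lem:pos}
Let $F,G$ be Hilbert-Schmidt, let $\Delta$ be self-adjoint and trace class, and let
$A=FF^*+GF^*+FG^*+\Delta$. Then
\[
W(FF^*,A_+)^2\le6\norm G_2^2+4\norm\Delta_1 .
\]
\end{lemma}
\begin{proof}
Put $R':=(F+G)(F+G)^*$. Then $W(FF^*,R')\le\norm G_2$ and
$\norm{A-R'}_1\le\norm G_2^2+\norm\Delta_1$. If $\Pi$ projects onto the negative
spectral subspace of $A$, then
$\norm{A_+-A}_1=-\tr(\Pi A)\le\tr(\Pi(R'-A))\le\norm{A-R'}_1$. By \eqref{eq:W},
$W(R',A_+)^2\le2\norm{A-R'}_1$. The triangle inequality gives the claim.
\end{proof}

\section{Approximation of the covariance operator}\label{sec:approx}
\subsection{Spatial approximation}\label{sec:spatial}
Let $\V_\ell$, $\ell\ge0$, be the space of continuous, piecewise tensor product
polynomials of degree $p=\lceil s\rceil$ on the uniform mesh of width $2^{-\ell}$. Its
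equispaced nodes form nested sets $X_\ell$ with $n_\ell=(p2^\ell+1)^d$ points. Let
$\theta_{\ell,x}$, $x\in X_\ell$, be the nodal basis and $I_\ell$ the interpolation
operator, with $I_{-1}:=0$ and $n_{-1}:=0$. The standard interpolation estimate
\cite{BS} gives
\begin{equation}\label{eq:interp}
\E\norm{\kappa-I_\ell\kappa}^2+\E\norm{\kappa-I_{\ell-1}\kappa}^2\lesssim
n_\ell^{-2\sigma},\qquad\ell\ge0 .
\end{equation}
For $\ell\ge1$ write
$v_\ell:=(I_\ell-I_{\ell-1})\kappa=\sum_{x\in X_\ell}c_{\ell,x}\theta_{\ell,x}$. Each
$c_{\ell,x}=\kappa(x)-I_{\ell-1}\kappa(x)$ is determined by at most $C_p:=1+(p+1)^d$
point values. The mass matrix is spectrally equivalent to its diagonal, so
$\sum_xc_{\ell,x}^2\norm{\theta_{\ell,x}}^2\lesssim\norm{v_\ell}^2$.

The following coordinates are used only in the analysis. Fix a level $J$. Apply
Gram-Schmidt in $L^2(\Omega)$ to the values of $\kappa$ on $X_0$, then on
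$X_1\setminus X_0$, and so on, and omit linearly dependent values. This gives a standard
Gaussian vector $\xi=(\xi_0,\dots,\xi_J)$ with possibly empty blocks. The part
$\xi_{\le\ell}$ has at most $n_\ell$ entries and spans the same space as the values on
$X_\ell$. Write $I_J\kappa=F\xi=\sum_\ell F_\ell\xi_\ell$. Since $I_{\ell-1}\kappa$ is a
linear function of $\xi_{<\ell}$, we have
\begin{equation}\label{eq:F}
\norm{F_\ell}_2^2\le\E\norm{I_J\kappa-I_{\ell-1}\kappa}^2\lesssim n_\ell^{-2\sigma},
\qquad W(R,FF^*)^2\lesssim n_J^{-2\sigma}.
\end{equation}

\subsection{Covariance estimation from point values}\label{sec:points}
Let $m_0:=\max\{2n_0,4C_p\}$ and assume for the moment that $m_0\le m\le M$. Half of the
sensors will stay on a coarse mesh, and the other half will probe finer levels at
random. Random choice of the level is familiar from unbiased multilevel Monte Carlo
\cite{RG}.

Let $b$ be the largest level with $n_b\le m/2$, and let $J>b$ be the smallest level with
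$n_J\ge(Mm^2)^{1/3}$. Put $u:=I_b\kappa$, $v:=\sum_{\ell=b+1}^Jv_\ell$ and
\[
Z:=\sum_{\ell=b+1}^Jn_\ell^{1/2-2\sigma/3},\qquad
\pi_\ell:=n_\ell^{1/2-2\sigma/3}/Z .
\]
Draw $q=\lfloor m/(4C_p)\rfloor$ independent pairs $(\ell,x)$, each with probability
$\pi_\ell/n_\ell$ for $x\in X_\ell$. Let $\tilde v$ be the average of
$(n_\ell/\pi_\ell)\,c_{\ell,x}\theta_{\ell,x}$ over these pairs, and let $\tilde v'$ be
obtained in the same way from independent pairs. Then $u,\tilde v,\tilde v'$ require at
most $m$ point values. We repeat this independently for each realization, write $\avg$
for the average over the $M$ realizations, and set
\begin{equation}\label{eq:est1}
A:=\sym\avg\big[(u+\tilde v)\otimes(u+\tilde v')\big],\qquad\widehat R:=A_+ .
\end{equation}

\begin{proposition}\label{prop:points}
For $m\ge m_0$ and $\sigma\ne3/4$,
\[
\Err_{\rm pt}^{\rm non}(M,m)\lesssim M^{-1}+m^{-2\sigma}(m/M)^{\min\{2\sigma/3,1/2\}} .
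\]
For $\sigma=3/4$ this holds with a factor $\log^3(2M)$ in the second term. Moreover,
$\Err_{\rm fix}(M,m)\lesssim M^{-1}+m^{-2\sigma}$.
\end{proposition}
\begin{proof}
For $M<m_0$ the estimator $0$ suffices. For $m>M\ge m_0$ we use only $M$ sensors, and
the bound for $m=M$ is of order $1/M$. So let $m_0\le m\le M$.

Let $\tilde v_\ell\in\V_\ell$ be the contribution of level $\ell$ to $\tilde v$. Then
$\E[\tilde v_\ell\mid\kappa]=v_\ell$ and, since $n_\ell>m/2$,
\begin{equation}\label{eq:sparse}
\E[\norm{\tilde v_\ell}^2\mid\kappa]\le\norm{v_\ell}^2+\frac{n_\ell}{q\pi_\ell}
\sum_xc_{\ell,x}^2\norm{\theta_{\ell,x}}^2\lesssim\frac{n_\ell}{m\pi_\ell}\norm{v_\ell}^2.
\end{equation}
Define
\[
\gamma_\ell^2:=\frac{n_\ell^{1-2\sigma}}{m\pi_\ell},\qquad
\Lambda:=\frac1{\sqrt M}\Big(\sum_{\ell=b+1}^Jn_\ell^{1/4}\gamma_\ell\Big)^2
=\frac{Z^3}{m\sqrt M}.
\]
The first term of $Z$ shows that
\begin{equation}\label{eq:Lambda}
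m^{-2\sigma}(m/M)^{1/2}\lesssim\Lambda .
\end{equation}

We now bring $A$ into the form of Lemma~\ref{lem:pos}. Write $u=F_u\xi$ and $v=F_v\xi$,
so that $F=F_u+F_v$ and $\norm{F_v}_2\lesssim m^{-\sigma}$. Let $\xi'$ be $\xi$ with the
blocks beyond $b$ set to zero; then $u=F_u\xi'$. Let $T$ be the lower triangular matrix
with $T+T^T=\avg(\xi\xi^T)-I$, and put
\[
\Xi:=\avg\big[(\tfrac12(\tilde v+\tilde v')-v)\otimes\xi'\big],\qquad
\Delta_{k\ell}:=\avg[\tilde v_k\otimes\tilde v'_\ell-v_k\otimes v_\ell].
\]
Expanding \eqref{eq:est1} and using $F_u=F-F_v$ gives $A=FF^*+GF^*+FG^*+\Delta$ with
\[
G=FT+\Xi,\qquad\Delta=\sym\Big(\sum_{k,\ell=b+1}^J\Delta_{k\ell}-2\,\Xi F_v^*\Big).
\]

The entries of $T$ are centered and uncorrelated, with variances at most $1/M$. A row in
block $\ell$ has at most $n_\ell$ nonzero entries. So \eqref{eq:F} and $\sigma>1/2$ yield
\begin{equation}\label{eq:FT}
\E\norm{FT}_2^2\le\frac1M\sum_{\ell=0}^Jn_\ell\norm{F_\ell}_2^2
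\lesssim\frac1M\sum_{\ell=0}^Jn_\ell^{1-2\sigma}\lesssim\frac1M .
\end{equation}
The summands of $\Xi$ are independent and centered, and $\E|\xi'|^2\le m$. By
\eqref{eq:sparse}, (F2) and Minkowski's inequality,
\[
\E\norm\Xi_2^2\lesssim\frac mM\Big(\sum_\ell\gamma_\ell\Big)^2
\lesssim\Big(\frac mM\Big)^{1/2}\Lambda\le\Lambda .
\]
Together with \eqref{eq:Lambda} this gives
$\E\norm{\Xi F_v^*}_1\lesssim(m/M)^{1/4}\Lambda^{1/2}m^{-\sigma}\lesssim\Lambda$.

Given $\kappa$, the functions $\tilde v$ and $\tilde v'$ are independent. Hence the
summands of $\Delta_{k\ell}$ are centered, and
$\E\norm{\Delta_{k\ell}}_2^2\lesssim\gamma_k^2\gamma_\ell^2/M$ by \eqref{eq:sparse} and
(F2). The rank of $\Delta_{k\ell}$ is at most
$\min\{n_k,n_\ell\}\le(n_kn_\ell)^{1/2}$. Therefore
\[
\sum_{k,\ell}\E\norm{\Delta_{k\ell}}_1\lesssim
M^{-1/2}\sum_{k,\ell}(n_kn_\ell)^{1/4}\gamma_k\gamma_\ell=\Lambda .
\]

Lemma~\ref{lem:pos} and \eqref{eq:F} now give
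$\E W(R,\widehat R)^2\lesssim n_J^{-2\sigma}+M^{-1}+\Lambda$, where
$n_J^{-2\sigma}\asymp m^{-2\sigma}(m/M)^{2\sigma/3}$. If $\sigma<3/4$, the last term
dominates $Z$ and $\Lambda\asymp n_J^{-2\sigma}$. If $\sigma>3/4$, the first term
dominates and \eqref{eq:Lambda} is sharp. If $\sigma=3/4$, then $Z\lesssim\log(2M)$.
This proves the first claim.

For the fixed design take $J=b$ and the sample covariance of $u$. Then $G=FT$ and
$\Delta=0$, and \eqref{eq:FT} applies for all $M$.
\end{proof}

\subsection{Covariance estimation from adaptive linear measurements}\label{sec:adaptive}
The term \eqref{eq:Lambda} came from the trace norm in Lemma~\ref{lem:pos}. To avoid it,
we first learn the covariance up to a factor and then measure in whitened coordinates.
Recursive preconditioning is used in \cite{KLSU}, and successive halving of a ridge
parameter in \cite{KLMMS}. Here the cost of each round has to be proportional to its
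effective rank, since we would otherwise lose a logarithm.

Let $z\sim\mathcal N(0,\Gamma)$ in $\R^n$ and $m\ge2$. Split the coordinates into
$\lceil n/\lfloor m/2\rfloor\rceil$ groups of size at most $m/2$. For each pair of groups
$a\le a'$, estimate $\Gamma_{aa'}$ by the average of $z_az_{a'}^T$ over $q$ fresh
realizations. This defines a symmetric, unbiased \emph{block estimator}
$\widehat\Gamma$. It uses $O(q(1+n/m)^2)$ realizations and at most $m$ coordinates of
each.

\begin{lemma}\label{lem:block}
Let $\Gamma\preceq I$.
\begin{enumerate}
\item[(a)] If $q\ge n$, then $\E\norm{\widehat\Gamma-\Gamma}^2\lesssim n/q$.
\item[(b)] Let $\tr\Gamma\le r$ and $\max\{m,\log M\}\le n\le M$. Apply the block
estimator in a uniformly random orthonormal basis, with $q=\lceil C(r+m+\log M)\rceil$.
Then $\norm{\widehat\Gamma-\Gamma}\le1/12$ with probability at least $1-M^{-2}$.
\end{enumerate}
\end{lemma}
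\begin{proof}
Suppose that all diagonal blocks satisfy $\norm{\Gamma_{aa}}\le\rho$. For a unit vector
$y$, the quantity $y^T(\widehat\Gamma-\Gamma)y$ is a sum of independent centered terms.
There are $q$ of them for each pair $a\le a'$, with subexponential norms at most
$C\rho|y_a||y_{a'}|/q$. The squares of these norms sum to $O(\rho^2/q)$. By (F3),
\begin{equation}\label{eq:bern}
\prob\big(\norm{\widehat\Gamma-\Gamma}>\rho t\big)\le2\cdot9^n\exp(-cq\min\{t,t^2\}).
\end{equation}
Integration with $\rho=1$ gives (a).

For (b), let $O$ be the random rotation. For a fixed unit vector $y$, the variable
$|\Gamma^{1/2}Oy|$ is a $1$-Lipschitz function of a uniform point on the sphere, with
mean at most $\sqrt{r/n}$. Apply (F3) to a net of at most $9^m$ points in each of the at
most $n$ groups. With probability at least $1-M^{-2}/2$, all diagonal blocks of
$O^T\Gamma O$ then have norm at most $\rho:=\min\{1,C'(r+m+\log M)/n\}$. For
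$t=1/(12\rho)$ we have $q\min\{t,t^2\}\ge q/(144\rho)\ge Cn/(144C')$. Since
$n\ge\log M$, the right side of \eqref{eq:bern} is at most $M^{-2}/2$ if $C$ is large.
\end{proof}

\begin{proposition}\label{prop:adaptive}
For $m\ge2$ and $\sigma\ne3/2$,
\[
\Err_{\rm lin}^{\rm ad}(M,m)\lesssim M^{-1}+(Mm^2)^{-2\sigma/3}.
\]
For $\sigma=3/2$ this holds with a factor $\log^2(2M)$ in the second term. The algorithm
adapts its functionals only $O(\log(2M))$ times.
\end{proposition}
\begin{proof}
We may assume that $M$ is large. We may also assume $m\le M^{1/(2\sigma)}$, because the
bound is already of order $1/M$ for $m=\lfloor M^{1/(2\sigma)}\rfloor$. Let $J$ be the
largest level with $n:=n_J\le c_1(Mm^2)^{1/3}$, where $c_1$ is a small constant. Since
$\sigma>1/2$, the ratio $n/m$ exceeds a positive power of $M$. In particular,
$(m+\log M)\log M\le n\le M$.

Choose an orthonormal basis of $\V_J$ whose first $n_\ell$ elements span $\V_\ell$ for
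every $\ell\le J$. Let $x\in\R^n$ be the coefficient vector of the orthogonal projection
of $\kappa$, and let $\Sigma$ be its covariance. Then $\tr\Sigma\le1$, and
$\sum_{j>k}\Sigma_{jj}\lesssim k^{-2\sigma}$ for $k\ge1$ by \eqref{eq:interp}. The same
tail bound holds for the ordered eigenvalues. So for $0<\eta\le1$,
\begin{equation}\label{eq:effrank}
\tr\big(\Sigma(\Sigma+\eta I)^{-1}\big)\lesssim\min_{k\ge1}\,(k+k^{-2\sigma}/\eta)
\lesssim\eta^{-1/(1+2\sigma)} .
\end{equation}

\emph{Step 1: preconditioning.} Put $\eta_t:=2^{-t}$ and
$t_*:=\lceil(1+2\sigma)\log_2n\rceil$. We construct matrices $P_0,\dots,P_{t_*}$ with
\begin{equation}\label{eq:inv}
\Sigma+\eta_tI\preceq P_t\preceq2(\Sigma+\eta_tI).
\end{equation}
We start with $P_0=2I$. Suppose that \eqref{eq:inv} holds for $t$. The entries of
$P_t^{-1/2}x$ are admissible functionals of $\kappa$. Their covariance $\Gamma$ satisfies
$\Gamma\preceq I$, and $\tr\Gamma\le r_t:=C2^{t/(1+2\sigma)}$ by \eqref{eq:effrank}.
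Apply Lemma~\ref{lem:block}(b) and put $\widehat\Sigma:=P_t^{1/2}\widehat\Gamma P_t^{1/2}$.
With probability at least $1-M^{-2}$,
\[
\pm(\widehat\Sigma-\Sigma)\preceq\tfrac1{12}P_t\preceq\tfrac13(\Sigma+\eta_{t+1}I).
\]
Then $P_{t+1}:=\frac32(\widehat\Sigma+\eta_{t+1}I)$ satisfies \eqref{eq:inv} for $t+1$.
Since $\sum_{t<t_*}r_t\lesssim n$, the number of realizations used in this step is at
most
\[
C\frac{n^2}{m^2}\sum_{t<t_*}(r_t+m+\log M)\lesssim\frac{n^3}{m^2}\le c_1^3M .
\]
The probability that some round fails is $O(1/M)$.

\emph{Step 2: estimation.} Condition on a successful first step. Put $\eta:=\eta_{t_*}$
and $\Sigma_\eta:=\Sigma+\eta I$, so that $n\eta\le n^{-2\sigma}$. Let $P_{t_*}=BB^T$ with
$B$ lower triangular. The covariance $\Gamma$ of $B^{-1}x$ satisfies $\Gamma\preceq I$.
For each $\ell\le J$, apply the block estimator to the first $n_\ell$ entries of
$B^{-1}x$, with fresh realizations and
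\[
q_\ell:=n_\ell+\Big\lfloor\frac{c_1M\,n_\ell^{1/2-\sigma}}{Y(1+n_\ell/m)}\Big\rfloor,
\qquad Y:=\sum_{\ell=0}^Jn_\ell^{1/2-\sigma}(1+n_\ell/m).
\]
This takes $O(n^3/m^2+c_1M)$ realizations. So both steps fit into the budget if $c_1$ is
small. Let $E_\ell$ be the error of the $\ell$-th estimate, padded with zeros. Define
$\widehat\Gamma$ by taking the entry $(j,k)$ from the $\ell$-th estimate when
$n_{\ell-1}<\max\{j,k\}\le n_\ell$. If $\Pi_\ell$ is the projection onto the coordinates
in $(n_{\ell-1},n_\ell]$, then
\[
\widehat\Gamma-\Gamma=T+T^T,\qquad
T:=\sum_{\ell=0}^J\Pi_\ell E_\ell\Big(\sum_{k<\ell}\Pi_k+\tfrac12\Pi_\ell\Big).
\]
Since $B$ is lower triangular, \eqref{eq:inv} gives
$\norm{B\Pi_\ell}_2^2\le\sum_{j>n_{\ell-1}}(P_{t_*})_{jj}\lesssim n_\ell^{-2\sigma}$.
The $E_\ell$ are independent and centered, so Lemma~\ref{lem:block}(a) yields
\[
\E\norm{BT}_2^2\le\sum_\ell\norm{B\Pi_\ell}_2^2\,\E\norm{E_\ell}^2
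\lesssim\sum_\ell\frac{n_\ell^{1-2\sigma}}{q_\ell}\lesssim\frac{Y^2}M .
\]
The matrix $A:=B\widehat\Gamma B^T+\eta I$ has the form of Lemma~\ref{lem:pos} with
$F=\Sigma_\eta^{1/2}$, $G=BTB^T\Sigma_\eta^{-1/2}$ and $\Delta=0$. By \eqref{eq:inv},
$\norm G_2^2\le2\norm{BT}_2^2$. We identify matrices with operators on $\V_J$ and note
that $W(R,\Sigma_\eta)^2\lesssim n^{-2\sigma}$. Hence
$\E W(R,A_+)^2\lesssim n^{-2\sigma}+Y^2/M$.

We return $A_+$, except that we return $0$ if $\tr A_+>4$ or if some $P_t$ is not
positive definite. If $\tr A_+>4$, then $W(R,A_+)\ge1\ge W(R,0)$, so this does not
increase the error. It also ensures $W\le3$, so failure in Step 1 contributes $O(1/M)$.
Finally, $Y\lesssim1+m^{-1}\sum_{\ell\le J}n_\ell^{3/2-\sigma}$. Thus $Y^2/M$ is
$O(1/M)$ for $\sigma>3/2$, it is $O(1/M+n^{-2\sigma})$ for $\sigma<3/2$, and it is
$O(1/M+\log^2M/(Mm^2))$ for $\sigma=3/2$.
\end{proof}

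\subsection{Covariance estimation on several meshes}\label{sec:multi}
Now let the number of measurements vary between realizations. As in multilevel Monte
Carlo \cite{Giles}, we observe independent batches of $M_\ell\ge4n_\ell$ realizations on
$X_\ell$, $\ell=0,\dots,J$. We combine the batches by successive regressions rather than
by a telescoping sum. This is Anderson's factorization for incomplete Gaussian data
\cite{And}. Regressions with scale-dependent sample sizes also occur in \cite{CSA}.

Let $y_\ell$ be the vector of values of $\kappa$ on $X_\ell\setminus X_{\ell-1}$, where
$X_{-1}=\emptyset$. In batch $\ell$, regress $y_\ell$ on $y_{<\ell}$ by least squares
without intercept. Let $A_\ell$ be the coefficient matrix of minimal norm, and let
$D_\ell$ be the sum of the outer products of the residuals, divided by $M_\ell$. Given
the data, define a Gaussian vector by
\[
\widehat y_\ell=A_\ell\,\widehat y_{<\ell}+e_\ell,\qquad
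e_\ell\sim\mathcal N(0,D_\ell)\ \text{independent}.
\]
Let $\widehat R$ be the covariance of the function in $\V_J$ with nodal values
$\widehat y$.

\begin{proposition}\label{prop:multi}
For all $R\in\G$ we have
$\E W(R,\widehat R)^2\lesssim n_J^{-2\sigma}+\sum_{\ell=0}^Jn_\ell^{1-2\sigma}/M_\ell$.
\end{proposition}
\begin{proof}
In the coordinates of Section~\ref{sec:spatial} we have $y_{<\ell}=K\xi_{<\ell}$ with
$K$ injective, and $y_\ell=K'\xi_{<\ell}+K''\xi_\ell$. Let $a_\ell,d_\ell$ be the
coefficient and residual matrices for the regression of $\xi_\ell$ on $\xi_{<\ell}$ in
batch $\ell$. Its design matrix $Y$ has full column rank almost surely. Comparing fitted
values gives $A_\ell K=K'+K''a_\ell$ and $D_\ell=K''d_\ell K''^T$. Take a copy of $\xi$
that is independent of the data, and put
\[
\widehat\xi_\ell:=a_\ell\,\widehat\xi_{<\ell}+d_\ell^{1/2}\xi_\ell .
\]
By induction on $\ell$, the field $F\widehat\xi$ has conditional covariance $\widehat R$
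given the data. So $\E W(FF^*,\widehat R)^2\le\E\norm{F(\widehat\xi-\xi)}^2$.

Let $q=\dim\xi_{<\ell}$ and $r=\dim\xi_\ell\ge1$. Given $Y$, the rows of $a_\ell$ are
independent with law $\mathcal N(0,(Y^TY)^{-1})$. The matrix $M_\ell d_\ell$ is standard
Wishart with $M_\ell-q$ degrees of freedom. Both $a_\ell$ and $\xi_\ell$ are centered and
independent of $(\widehat\xi_{<\ell},\xi_{<\ell})$, so the blocks of $\widehat\xi-\xi$
are uncorrelated. By (F2),
\[
\E|\widehat\xi_\ell|^2\le r\Big(\frac{\E|\widehat\xi_{<\ell}|^2}{M_\ell-q-1}+1\Big).
\]
Since $M_\ell\ge4n_\ell$, induction gives $\E|\widehat\xi_{<\ell}|^2\le2q$. Using
$(d_\ell^{1/2}-I)^2\preceq(d_\ell-I)^2$ and (F2) again, we get
\[
\E(\widehat\xi_\ell-\xi_\ell)(\widehat\xi_\ell-\xi_\ell)^T\preceq
\Big(\frac{2q}{M_\ell-q-1}+\frac{q+r+1}{M_\ell}\Big)I\preceq\frac{4n_\ell}{M_\ell}I .
\]
Hence $\E\norm{F(\widehat\xi-\xi)}^2\le4\sum_\ell\norm{F_\ell}_2^2\,n_\ell/M_\ell$, and
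\eqref{eq:F} completes the proof.
\end{proof}

\section{Lower bounds and optimal error estimates}\label{sec:error}
All lower bounds come from one family of fields. For $n\ge1$, choose smooth functions
$\psi_1,\dots,\psi_n$ with disjoint supports, $\norm{\psi_j}=1$ and
$\norm{\psi_j}_{H^s}\lesssim n^\sigma$, by scaling a fixed bump function. Let
\begin{equation}\label{eq:hard}
\kappa=\sqrt\mu\sum_{j=1}^nx_j\psi_j,\qquad x\sim\mathcal N(0,\Sigma),\quad
\Sigma\preceq I,\quad\mu=c\,n^{-1-2\sigma}.
\end{equation}
Then $\E\norm\kappa_{H^s}^2\le\mu\sum_j\norm{\psi_j}_{H^s}^2\le1$ for small $c$. A linear
measurement has the form $a^Tx$ with $a\in\R^n$. For a point value, $a$ has at most one
nonzero entry.

Let $U\subset\R^n$ be a subspace of dimension $k\ge1$ with orthogonal projection $Q$, and
let $0<\delta\le1$. For a symmetric operator $\Theta$ on $U$, define $\Sigma=\Sigma_\Theta$
by
\begin{equation}\label{eq:family}
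\Sigma_\Theta^{1/2}:=I-Q+\tfrac13\sqrt\delta\,(2Q+\tanh\Theta).
\end{equation}
Then $I-Q+\frac\delta9Q\preceq\Sigma_\Theta\preceq I$. We draw $\Theta$ from the Gaussian
density $\pi(\Theta)\propto\exp(-8k\norm\Theta_2^2)$.

\subsection{An information inequality for adaptive measurements}
Consider an algorithm with a bounded number of questions. Let question $t$ apply the
vector $a_t$ to the coefficients $x^{(i_t)}$ of realization $i_t$. We call it redundant
if $a_t$ lies in the span of the earlier vectors for the same realization. For each
realization, orthonormalize the nonredundant vectors in their order of appearance, with
respect to the inner product $a^T\Sigma a'$. Call the resulting vectors $w_t$, and put
$w_t=0$ for redundant questions. Set
\[
z_t:=w_t^Tx^{(i_t)},\qquad g_t:=\sum_{r<t,\ i_r=i_t}z_rw_r,\qquad
\J:=\E\sum_t\big(|w_t|^4+|w_t|^2|g_t|^2\big).
\]
The expectation includes $\Theta$ and the seed. We also allow $U$ to be random and
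independent of the seed.

The next lemma combines the van Trees inequality \cite{GL} with a bound on the trace of
the Fisher information, a strategy that goes back to \cite{GM}.

\begin{lemma}\label{lem:info}
Every such algorithm satisfies
\[
\sup_{R\in\G}\E W(R,\widehat R)^2\gtrsim\frac{\delta\,n^{-1-2\sigma}k^4}{k^3+\delta^2\J}.
\]
\end{lemma}
\begin{proof}
We bound the average error over $\Theta$, which we may assume to be finite. The right
side is convex in $\J$, so by Jensen's inequality we may fix $U$ and the seed. Identify
$\R^n$ with the span of the $\psi_j$. Let $\Psi$ be the compression of
$3(\mu\delta)^{-1/2}\widehat R^{1/2}-2I$ to $U$. By \eqref{eq:W} and \eqref{eq:family},
\begin{equation}\label{eq:red}
W(R,\widehat R)^2\ge\frac{\mu\delta}{18}\norm{\Psi-\tanh\Theta}_2^2 .
\end{equation}

\emph{The score.} We may pad the algorithm with zero functionals, so that the number of
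questions is fixed. Redundant answers are determined by earlier ones, and we record an
independent standard normal number in their place. Given $\Theta$ and the past, the
realizations are independent Gaussian vectors conditioned on the linear equations
observed so far, as if these had been fixed in advance. This follows by induction on
$t$. So $z_t$ is standard normal given $\Theta$ and the past whenever $w_t\ne0$.
Moreover, the record $y$ has a Lebesgue density $p_\Theta(y)$. Up to a factor independent
of $\Theta$, it is the product over $i$ of the densities of
$\mathcal N(0,A_i\Sigma A_i^T)$ at the observed values. Here the rows of $A_i$ are the
nonredundant vectors for realization $i$, and they depend on $y$ alone. In particular,
$p_\Theta(y)$ is smooth in $\Theta$.

We have $A_i^T(A_i\Sigma A_i^T)^{-1}A_i=\sum_{i_t=i}w_tw_t^T$. Differentiation therefore
gives
\[
\mathrm d\log p_\Theta=\tfrac12\tr\Big(\mathrm d\Sigma\sum_tH_t\Big),\qquad
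H_t:=(z_t^2-1)w_tw_t^T+z_t(w_tg_t^T+g_tw_t^T).
\]
The $H_t$ are martingale differences. They are square integrable since
$|w_t|^2\le9/\delta$, and $\sum_t\E\norm{H_t}_2^2\le4\J$.

The derivative of $\Theta\mapsto\tanh\Theta$ is self-adjoint, and its eigenvalues are the
divided differences of $\tanh$ at pairs of eigenvalues of $\Theta$
\cite[Theorem V.3.3]{Bhatia}. They lie in $(0,1]$. So
$\norm{\mathrm d\Sigma}_2\le\frac23\delta\norm{\mathrm d\Theta}_2$, and
$\E\norm{\nabla\log p_\Theta}_2^2\le\frac49\delta^2\J$. Also
$\E\norm{\nabla\log\pi}_2^2=16k\cdot k(k+1)/2$. Thus $S:=\nabla\log(\pi p_\Theta)$
satisfies
\begin{equation}\label{eq:score}
\E\norm S_2^2\lesssim k^3+\delta^2\J .
\end{equation}

\emph{Integration by parts.} By \eqref{eq:score}, for almost every $y$ the function
$\Theta\mapsto\pi p_\Theta(y)$ and its gradient are integrable. Since $\Psi$ depends on
$y$ alone, and $\tanh$ and its derivative are bounded, we get
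\[
\E\tr\big((\Psi-\tanh\Theta)S\big)=\E\operatorname{div}\tanh\Theta .
\]
The law of $\Theta$ is that of $\sym(Y)/(4\sqrt k)$ for a $k\times k$ standard Gaussian
matrix $Y$. By (F3), $\norm\Theta\le1$ with probability at least $1/2$. On this event,
all $k(k+1)/2$ divided differences exceed $2/5$. So
$\E\operatorname{div}\tanh\Theta\ge k^2/10$. The Cauchy-Schwarz inequality,
\eqref{eq:score} and \eqref{eq:red} give the claim.
\end{proof}

We record a way to bound $\J$. Suppose that $a^T\Sigma a\ge\alpha|a|^2$ on the span of
the questions about any one realization. Suppose also that there are at most $m'$
nonredundant questions per realization and at most $N'$ in total. Then
$|w_t|^2\le1/\alpha$ and $|g_t|^2\le\alpha^{-1}\sum_{r<t,\,i_r=i_t}z_r^2$. Each $z_r^2$
occurs in at most $m'$ of these sums, and $\E\sum_rz_r^2\le N'$. Hence
\begin{equation}\label{eq:J}
\J\le2\alpha^{-2}m'N'.
\end{equation}

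\subsection{Well-conditioned and nearly singular fields}
\begin{proposition}\label{prop:low1}
For all $M,m\ge1$,
\[
\Err_{\rm lin}^{\rm ad}(M,m)\gtrsim M^{-1}+(Mm^2)^{-2\sigma/3},\qquad
\Err_{\rm fix}(M,m)\gtrsim M^{-1}+m^{-2\sigma}.
\]
Every algorithm that asks at most $N$ questions in total satisfies
$\sup_{R\in\G}\E W(R,\widehat R)^2\gtrsim N^{-1}+N^{-\sigma}$.
\end{proposition}
\begin{proof}
Take $U=\R^n$ and $\delta=1$. Then \eqref{eq:J} holds with $\alpha=1/9$, and
Lemma~\ref{lem:info} gives the lower bound $cn^{3-2\sigma}/(n^3+m'N')$. For the budget
$(M,m)$ we have $m'N'\le M\min\{m,n\}^2$, and we choose $n=1$ and
$n=\lceil(Mm^2)^{1/3}\rceil$. For the total budget $N$ we have $m'N'\le nN$, and we
choose $n=1$ and $n=\lceil\sqrt N\rceil$.

For a fixed design take $n=2m$ in \eqref{eq:hard}. Compare $\Sigma=0$ with the
projection onto the common kernel of the $m$ functionals. In both cases all answers
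vanish, while the squared distance between the two laws is at least
$\mu m\asymp m^{-2\sigma}$.
\end{proof}

The remaining obstruction comes from directions of small variance $\delta$. A
perturbation of size $\delta$ in these directions changes $W^2$ by order $\delta$ rather
than $\delta^2$. If the sensors cannot isolate these directions, the perturbation has to
be detected against a background of size one.

\begin{proposition}\label{prop:low2}
For $1\le m\le M$, both $\Err_{\rm pt}^{\rm ad}(M,m)$ and $\Err_{\rm lin}^{\rm non}(M,m)$
are at least $c\,m^{-2\sigma}(m/M)^{1/2}$.
\end{proposition}
\begin{proof}
Let $\delta=(m/M)^{1/2}$, $n=2k$ and $k=\lceil\max\{8,2c_0^{-2}\}\rceil m$, with $c_0$
from (F4). It suffices to choose $U$ such that $\J\lesssim Mm^2$. Indeed, we then have
$\delta^2\J\lesssim k^3$, and Lemma~\ref{lem:info} gives the bound $c\,\delta m^{-2\sigma}$.

\emph{Adaptive point values.} Let $U$ be the subspace in (F4). The span of $m$ point
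evaluations consists of vectors $a$ supported on a set $K$ of at most $m$ coordinates.
For a unit vector $u\in U$ we have
$c_0\sqrt n\le\sum_j|u_j|\le\sqrt m+\sqrt n\,|u_{K^c}|$, and so $|u_{K^c}|\ge c_0/2$. It
follows that $|Qa|^2\le(1-c_0^2/4)|a|^2$, and
$a^T\Sigma a\ge|a|^2-|Qa|^2\ge c_0^2|a|^2/4$. Now \eqref{eq:J} applies with $m'=m$ and
$N'=Mm$.

\emph{Nonadaptive functionals.} Let $U$ be uniformly distributed. Given the seed, $U$ and
$\Theta$, the $w_t$ are deterministic, and $\E|g_t|^2=\sum_{r<t,\,i_r=i_t}|w_r|^2$. So
realization $i$ contributes at most $\E(\sum_{i_t=i}|w_t|^2)^2$ to $\J$. Let $V$ be the
span of its questions, of dimension $q\le m$, and let $[\,\cdot\,]_V$ denote compression
to $V$. Then
\[
\sum_{i_t=i}|w_t|^2=\tr[\Sigma]_V^{-1}\le\tr[I-Q]_V^{-1}.
\]
By rotation invariance we may instead let $U$ be spanned by the last $k$ coordinates, and
let $V$ be spanned by the columns of $\binom{Y_1}{Y_2}$, where $Y_1,Y_2$ are independent
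$k\times q$ standard Gaussian matrices. This gives
\[
\tr[I-Q]_V^{-1}=q+\tr\big(Y_2(Y_1^TY_1)^{-1}Y_2^T\big).
\]
Given $Y_1$, the last trace is the squared norm of a Gaussian vector and has mean
$k\tr(Y_1^TY_1)^{-1}$. By (F2) and Minkowski's inequality, its second moment is at most
\[
\frac{3k^2q^2}{(k-q-1)(k-q-3)}\le12m^2 .
\]
Summing over the realizations gives $\J\lesssim Mm^2$.
\end{proof}

\subsection{Optimal rates}
We can now combine the upper and lower bounds.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $M\ge1$ and $m\ge m_0(d,s)$. Then
\begin{align*}
\Err_{\rm fix}&\asymp M^{-1}+m^{-2\sigma},\\
\Err_{\rm pt}^{\rm non}\asymp\Err_{\rm pt}^{\rm ad}\asymp\Err_{\rm lin}^{\rm non}
&\asymp M^{-1}+m^{-2\sigma}(m/M)^{\min\{2\sigma/3,1/2\}}&&\text{if }\sigma\ne3/4,\\
\Err_{\rm lin}^{\rm ad}&\asymp M^{-1}+m^{-2\sigma}(m/M)^{2\sigma/3}&&\text{if }\sigma\ne3/2 .
\end{align*}
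At the excluded values the lower bounds remain true. The upper bounds then hold with a
factor $\log^3(2M)$ and $\log^2(2M)$, respectively, in the second term.
\end{theorem}
\begin{proof}
Note that $m^{-2\sigma}(m/M)^{2\sigma/3}=(Mm^2)^{-2\sigma/3}$. The upper bounds are
Propositions~\ref{prop:points} and \ref{prop:adaptive}, since nonadaptive point values
belong to all three classes in the second line. Proposition~\ref{prop:low1} gives the
lower bounds in the first and third lines, and the latter applies to every class. For
$m\le M$, Proposition~\ref{prop:low2} completes the second line. For $m>M$, the second
term in that line is at most $M^{-2\sigma}\le M^{-1}$.
\end{proof}

\begin{theorem}\label{thm:total}
Let $N(\varepsilon)$ be the smallest total number of measurements with which an algorithm
achieves $\sup_{R\in\G}\E W(R,\widehat R)^2\le\varepsilon^2$, and let
$\varepsilon\le\varepsilon_0(d,s)$. For point values and for general functionals,
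adaptive or not,
\[
N(\varepsilon)\asymp\varepsilon^{-2\max\{1,d/s\}}\qquad\text{if }s\ne d .
\]
If $s=d$, then
$\varepsilon^{-2}\lesssim N(\varepsilon)\lesssim\varepsilon^{-2}\log^2(1/\varepsilon)$.
For fixed designs, $N(\varepsilon)\asymp\varepsilon^{-2-d/s}$.
\end{theorem}
\begin{proof}
The lower bounds follow from Proposition~\ref{prop:low1}, and the upper bound for fixed
designs from Proposition~\ref{prop:points}. In Proposition~\ref{prop:multi} choose
\[
n_J\asymp\varepsilon^{-1/\sigma},\qquad Y:=\sum_{\ell\le J}n_\ell^{1-\sigma},\qquad
M_\ell:=4n_\ell+\lceil\varepsilon^{-2}Yn_\ell^{-\sigma}\rceil .
\]
The mean squared error is $O(\varepsilon^2)$, and the number of point values is
$\sum_\ell n_\ell M_\ell\lesssim\varepsilon^{-2/\sigma}+\varepsilon^{-2}Y^2$. Here $Y$ is
of order $1$, $\log(1/\varepsilon)$ or $\varepsilon^{1-1/\sigma}$ for $\sigma>1$,
$\sigma=1$ or $\sigma<1$, respectively. Rescaling $\varepsilon$ by a constant finishes
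the proof.
\end{proof}

\section{Discussion}\label{sec:disc}
Suppose first that the $M$ realizations are given. How many measurements of each are
needed to do as well, up to a constant, as with complete observations? By
Theorem~\ref{thm:main}, and apart from the excluded values of $\sigma$, the necessary and
sufficient order of $m$ is
\[
\begin{array}{l|ccc}
&\frac12<\sigma<\frac34&\frac34<\sigma<\frac32&\sigma>\frac32\\[2pt]\hline
\text{fixed mesh}&M^{1/(2\sigma)}&M^{1/(2\sigma)}&M^{1/(2\sigma)}\\
\text{freely placed points}&M^{(3-2\sigma)/(4\sigma)}&M^{1/(4\sigma-1)}&M^{1/(4\sigma-1)}\\
\text{adaptive functionals}&M^{(3-2\sigma)/(4\sigma)}&M^{(3-2\sigma)/(4\sigma)}&1
\end{array}
\]
For $s=d$ the three orders are $M^{1/2}$, $M^{1/3}$ and $M^{1/4}$.

Suppose next that $m\ge m_0$ is fixed and $s>3d/2$. A fixed mesh does not converge at
all. Freely placed point sensors need $M\asymp\varepsilon^{-4}$ realizations, and adaptive
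functionals need $M\asymp\varepsilon^{-2}$. If only the total number of measurements is
limited, these differences between points and functionals disappear. A few finely resolved
realizations are then available, and Theorem~\ref{thm:total} shows that nested
deterministic meshes are optimal. For $s>d$, learning the whole field costs no more, in
order, than estimating a single variance.

Finally, consider univariate Brownian motion, an example treated in \cite{GLR}. It lies
just outside Assumption~\ref{ass}, but it satisfies \eqref{eq:interp} with $\sigma=1/2$.
This estimate is all that Sections~\ref{sec:points} and \ref{sec:multi} need, except that
the sum in \eqref{eq:FT} now gives a logarithm. So every Gaussian field on $[0,1]$ that
obeys this estimate can be learned with mean squared error
$O(M^{-1}\log(2M)+(Mm^2)^{-1/3})$, and to accuracy $\varepsilon$ from
$O(\varepsilon^{-4})$ point values in total. The parameter choices in \cite{GLR} for this
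example use $M\gtrsim\varepsilon^{-4}$ and $h\lesssim1/M$. This amounts to at least order
$\varepsilon^{-8}$ values, for the weaker error in the kernel.

\section{Concluding remarks}\label{sec:concl}
We have determined the optimal tradeoff between the number of realizations and the number
of measurements per realization for learning a Gaussian field of Sobolev smoothness, as
well as the total $\varepsilon$-complexity. The estimators are explicit and of finite
rank, so each yields a computable KL expansion. The lower bounds apply to all algorithms
in the respective classes.

We have not determined the logarithmic factors at $s=3d/4$, $s=d$ and $s=3d/2$. Our
results count exact measurements, and they address neither measurement noise nor the
optimal arithmetic cost. The covariances in the lower bounds are dense, so additional
structure such as that assumed in \cite{GLR,HHKS} may permit better rates.

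\end{document}
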